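\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\cG}{{\mathcal G}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{{\mathsf T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Two-sided Ramanujan bounds with given degrees]{Two-sided near-Ramanujan bounds for sparse graphs with given degree sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns the eigenvalues of the random walk on graphs with a given degree sequence $d_1,\dots,d_n$ of average $\bar d$. We show that if $2\le \bar d\le n^{o(1)}$, with no condition on the individual degrees, then some multigraph with these degrees has all nontrivial eigenvalues at most $(1+o(1))\,2\sqrt{\bar d-1}/\bar d$ in absolute value. The earlier bound of Cohen and Maor controls only the positive end of the spectrum. If the maximum degree is $n^{o(1)}$ and $\bar d$ stays away from $2$, the graph can be taken simple, and for each fixed relative error it is found in deterministic polynomial time. For every nonconstant degree law with finite mean above $2$, we obtain simple graphs that beat the bound strictly at both ends. Furthermore, for $2\le\bar d\le n^{o(1)}$ and a fixed relative error, the configuration model satisfies the bound with probability $e^{-O(n)}$. This improves to $e^{-o(n)}$ when $\min_i d_i\gg\sqrt{\bar d}$, the hypothesis of the semicircle law of Wang, Li and Huang.
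\end{abstract}

\maketitle

\section{Introduction}

\subsection{Backgrounds}

The nontrivial eigenvalues of the random walk measure how well a graph expands. The mixing of the walk and the expander mixing lemma depend on the largest of their absolute values, so both ends of the spectrum matter. For large $d$-regular graphs the best possible value is asymptotically
\[
\rho(d)=\frac{2\sqrt{d-1}}{d}.
\]
The lower bound is the Alon--Boppana theorem \cite{Ni}, and Friedman \cite{Fr} proved that random regular graphs attain it up to $o(1)$. Explicit constructions with an arbitrarily small error were given in \cite{MOP,Al}. For fixed $d$, Huang, McKenzie and Yau \cite{HMY} removed the error term, and the preprint \cite{OAI} does so with a deterministic algorithm.

For irregular degrees, the average degree $\bar d$ takes over the role of $d$ as long as no degree is too small. Chung, Lu and Vu \cite{CLV} obtained the bound $(2+o(1))/\sqrt{\bar d}$ for random graphs whose expected degrees exceed $\sqrt{\bar d}$ by a power of $\log n$. For the configuration model, Wang, Li and Huang \cite{WLH} proved that the bulk of the spectrum is a semicircle of radius $2/\sqrt{\bar d}$ when $\min_i d_i\gg\sqrt{\bar d}$. With smaller degrees, random graphs can do much worse than $\rho(\bar d)$. Dogon and Maor \cite{DM} showed that for bounded degrees with a nonconstant limit law of minimum at least $2$, the second eigenvalue exceeds $\rho(\bar d)$ by a constant with high probability.

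One may therefore ask whether small degrees are a real obstruction, or only an obstruction for a uniformly random wiring. For the positive end of the spectrum this was answered by Cohen and Maor \cite{CM}. Using the interlacing families of Marcus, Spielman and Srivastava \cite{MSS}, they proved that every degree sequence with $\bar d\ge2$ is realized by a multigraph whose second largest eigenvalue is at most $\rho(\bar d)$. Interlacing controls one eigenvalue at a time, and the resulting graph may have an eigenvalue at or near $-1$. Two-sided bounds are known for the new eigenvalues of lifts \cite{BC,OW}. However, a lift keeps the spectrum and the universal cover of its base, so these results need a good base graph to start from.

In this paper, we show that $\rho(\bar d)$ is asymptotically attainable at both ends at once, for every degree sequence of average degree $n^{o(1)}$. The proof analyzes a biased version of the configuration model. It uses neither interlacing families nor Friedman's theorem.

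\subsection{Preliminaries}

A degree sequence is a vector $\bd=(d_1,\dots,d_n)$ of positive integers with even sum $D$. We write $\bar d=D/n$, $d_{\min}$ and $d_{\max}$ for the average, smallest and largest degree, and $\Delta=\diag(\bd)$. Vertex $i$ carries $d_i$ half-edges. A perfect matching of the half-edges gives a multigraph $\cG$, and a uniformly random matching gives the configuration model.

Let $A_\cG$ be the adjacency matrix, in which a loop contributes $2$ to the diagonal. Let $1=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Delta^{-1/2}A_\cG\Delta^{-1/2}$. We study
\begin{equation}\label{e:lambda}
\lambda(\cG)=\max_{i\ge2}|\lambda_i|=\max\left\{\frac{|f^\T A_\cG f|}{f^\T\Delta f}:\ f\ne0,\ \bd^\T f=0\right\}.
\end{equation}
The numbers $\sqrt{\bar d}\,\lambda_i$, $i\ge2$, are the nontrivial eigenvalues of the matrix $M$ of \cite{WLH}. Identifying vertices of $\cG$ restricts the test functions in \eqref{e:lambda}, so it cannot increase $\lambda(\cG)$.

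For a half-edge $x$, let $e_x\in\bR^n$ be the coordinate vector of its vertex and $d_x$ the degree of that vertex. For a set $X$ of half-edges put $R_X=\sum_{x\in X}e_xe_x^\T$. This is a diagonal matrix with $0\preceq R_X\preceq\Delta$, where $\preceq$ is the positive semidefinite order. Throughout, $\ell=\lfloor\sqrt n\rfloor$.

\begin{definition}
A \textbf{position} $(H,X,Y)$ consists of a simple graph $H$ obtained by pairing some of the half-edges, a set $Y$ of $\ell$ unpaired half-edges, called \textbf{reserved}, and the set $X$ of all other unpaired half-edges, called the \textbf{pool}.
\end{definition}

Since $D$ is even, $|X|-\ell$ is even. We denote the operator, Frobenius and trace norms by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

\subsection{Main Results}

The first theorem places no condition on the individual degrees.

\begin{theorem}\label{t:main}
For every $\eps\in(0,1)$ there are $\kappa,C,n_0>0$ such that the following holds. Let $\bd$ be a degree sequence with $n\ge n_0$ and $2\le\bar d\le n^\kappa$. Then some multigraph $\cG$ with degrees $\bd$ satisfies
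\begin{equation}\label{e:main}
\lambda(\cG)\le(1+\eps)\frac{2\sqrt{\bar d-1}}{\bar d}.
\end{equation}
Moreover, the configuration model satisfies \eqref{e:main} with probability at least
\begin{equation}\label{e:prob}
\exp\left(-Cn\min\left\{1,\frac{\bar d}{d_{\min}^2}\right\}\right).
\end{equation}
\end{theorem}

When the largest degree is also small, loops and multiple edges can be avoided.

\begin{theorem}\label{t:simple}
For every $\eps\in(0,1)$ there are $\kappa,n_0>0$ such that every degree sequence with $n\ge n_0$, $\bar d\ge2+\eps$ and $d_{\max}\le n^\kappa$ is realized by a simple graph satisfying \eqref{e:main}. For fixed $\eps$, such a graph is found by a deterministic algorithm in time polynomial in $n$.
\end{theorem}

For a fixed irregular degree law, the error term can be replaced by a gain. Heavy tails are allowed.

\begin{theorem}\label{t:strict}
Let $\mu$ be a probability law on the positive integers that is not a point mass and has finite mean $\bar\mu>2$. There is $c>0$ with the following property. If the empirical law of $\bd^{(n)}$ converges to $\mu$ and $\bar d^{(n)}\to\bar\mu$, then for all large $n$ some simple graph $\cG$ with degrees $\bd^{(n)}$ satisfies
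\[
\lambda(\cG)\le\rho(\bar\mu)-c.
\]
\end{theorem}

\begin{remark}[Sharpness and scope]
By the Alon--Boppana theorem, the factor $1+\eps$ in \eqref{e:main} cannot be replaced by a constant below $1$, and point masses must be excluded from Theorem \ref{t:strict}. The probability in Theorem \ref{t:main} can indeed be exponentially small: if $\bar d$ is fixed and half of the vertices have degree one, then even connectivity is exponentially unlikely. We do not treat average degrees above $n^{\kappa(\eps)}$. Unlike the one-sided bound of \cite{CM}, the bound \eqref{e:main} has an error term.
\end{remark}

All three theorems follow from one criterion for completing a position.

\begin{proposition}\label{p:complete}
For every $\eps\in(0,1/2)$ there are $\kappa\in(0,1/80]$ and $C,n_0>0$ such that the following holds. Let $n\ge n_0$, $d_{\max}\le n^\kappa$, $n^{-\kappa}\le s\le1-\eps$ and $0<z_0\le4s$, and put $\gamma=s/(1-s^2)$. Let $(H_0,X_0,Y)$ be a position in which $H_0$ is a forest and $|X_0|\ge3D/4$. Suppose that
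\[
P=z_0\Delta+A_{H_0}-sR_{X_0}-s^{-1}R_Y
\]
satisfies
\begin{equation}\label{e:hyp}
P\succeq\left(\frac{4(D-|X_0|)}{D}+\eps s\right)\Delta,
\qquad
\frac1{|X_0|}\sum_{x\in X_0}e_x^\T P^{-1}e_x\le(1-2\eps)\gamma .
\end{equation}
\begin{itemize}
\item[(a)] Some simple graph $\cG$ with degrees $\bd$ has $\lambda(\cG)\le z_0+\eps s$.
\item[(b)] Pair uniformly random half-edges of $X_0$ until $\ell$ of them remain. With probability at least $\exp(-CD\min\{s^2,d_{\min}^{-2}\})$, every matching of the remaining ones with $Y$ gives a multigraph with $\lambda(\cG)\le z_0+\eps s$.
\end{itemize}
\end{proposition}

\subsection{Proof Ideas and Difficulties}

We add one edge at a time and keep two matrices positive definite, one for each end of the spectrum. In both, each half-edge of the pool is charged a diagonal cost $s$. Let $g_x^+$ and $g_x^-$ be the diagonal entries of the two inverses at the half-edge $x$. If $\hat g_x$ is an upper bound for both whose average over the pool is $\gamma$, then the numbers $h_x=(1-s^2)(\hat g_x-\gamma)$ sum to zero. We join $x$ and $y$ with probability proportional to
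\[
\max\{1-h_xh_y,\,0\}.
\]
The weight cancels the denominator in the update formula for the inverses, and the sum of the numerators is nonpositive up to small errors. The pairs with $h_xh_y\ge1$, which we must reject, have positive semidefinite numerators for both signs. Rejecting them therefore helps at both ends of the spectrum.

At the start of the process for Theorem \ref{t:main}, $h_xh_y$ is roughly $\bar d/(d_xd_y)$ when $d_x,d_y\ll\bar d$. So the bias becomes significant at degrees of order $\sqrt{\bar d}$, the scale identified in \cite{WLH}.

There are two difficulties.
\begin{itemize}
\item[1.] We control the average of $g_x^++g_x^-$, but we need the average of $\max\{g_x^+,g_x^-\}$. We forbid short cycles, so that the two matrices look alike locally. To make the inverses local as well, we raise the spectral parameter whenever their second moment is large. Each such raise lowers the first moment quickly, so the total raise is small.
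\item[2.] Averaging over the pool fails when few half-edges are left. We reserve $\ell$ half-edges in advance and charge each of them $1/s$. The last $\ell$ edges are then paid for by the inequality $2|ab|\le sa^2+b^2/s$.
\end{itemize}

The use of the trace of an inverse as a barrier is due to Batson, Spielman and Srivastava \cite{BSS}; see \cite{WLZ} for a recent derandomization of bounds from free probability. Replacing missing edges by a diagonal cost is the tree extension used in the study of random regular graphs \cite{BHY}. The weight $1-h_xh_y$ imitates the ratio of successive determinants, which is the quantity followed by the interlacing method \cite{MSS,CM}.

\section{Proof of Proposition \ref{p:complete}}

We fix the constants
\[
K=2\eps^{-2},\qquad \delta=\eps/8,\qquad \tau=\delta/(3K),
\]
and the function $F(t)=t/(t^2+\tau^2)$. By the Weierstrass theorem there is a polynomial $p$ with $|p-F|\le\eps\delta/60$ on $[-1,11]$. Let $k\ge1$ be an integer not smaller than its degree, and put $\kappa=1/(20(k+3))$. In this section $C$ denotes constants that depend only on $\eps$, and $n$ is large in terms of $\eps$. We will use
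\begin{equation}\label{e:sizes}
s\le\gamma\le s/\eps,\qquad s^{-(k+3)}\le n^{1/20},\qquad d_{\max}^{k+3}\le n^{1/20}.
\end{equation}

\subsection{The Two Matrices}

Consider a position $(H,X,Y)$ reached from $(H_0,X_0,Y)$ by successively pairing half-edges of the pool, with $m=|X|\ge\ell$. For $x\in X$ put
\[
\bar e=\frac1m\sum_{y\in X}e_y,\qquad v_x^+=e_x-\bar e,\qquad v_x^-=e_x .
\]
For both signs $\eta=\pm$ we have $\sum_{x\in X}v_x^\eta(v_x^\eta)^\T\preceq R_X\preceq\Delta$. Given a parameter $z\ge z_0$, define
\begin{align}
P^\eta&=z\Delta-\eta A_H-sR_X-s^{-1}R_Y,\nonumber\\
Q^-&=P^-,\qquad Q^+=P^+-(1-s)m\,\bar e\bar e^\T+\frac2D\bd\bd^\T+E.\label{e:Q}
\end{align}
The matrix $E$ is initially zero. When $x$ and $y$ are paired in a pool of size $m$, we add to it $(1-s)(v_x^++v_y^+)(v_x^++v_y^+)^\T/(m-2)$. A position together with $E$ and $z$ is called a \emph{state}.

\begin{lemma}\label{l:forms}
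\begin{itemize}
\item[(i)] Pairing $x,y\in X$ adds $VBV^\T$ to $Q^\eta$, where $V$ has columns $v_x^\eta,v_y^\eta$ and
\[
B=\begin{pmatrix}s&-\eta\\-\eta&s\end{pmatrix}.
\]
\item[(ii)] In every state, $0\preceq E\preceq9\Delta/\ell$.
\item[(iii)] If $m=\ell$ and $Q^\pm\succ0$, then every matching of $X$ with $Y$ gives a multigraph with $\lambda(\cG)\le z+9/\ell$. At least one of these multigraphs is simple.
\end{itemize}
\end{lemma}

\begin{proof}
For $f\in\bR^n$ write $f_x=e_x^\T f$, $\bar f=\bar e^\T f$, $a=f_x-\bar f$ and $b=f_y-\bar f$.

(i) For $\eta=-$ this is immediate. For $\eta=+$, the form $f^\T P^+f$ changes by
\[
s(f_x^2+f_y^2)-2f_xf_y=s(a^2+b^2)-2ab-2(1-s)\bigl(\bar f^2+\bar f(a+b)\bigr),
\]
while $m\bar f^2$ changes by $-2(\bar f^2+\bar f(a+b))+(a+b)^2/(m-2)$. Including the change of $E$, the form $f^\T Q^+f$ changes by $s(a^2+b^2)-2ab$.

(ii) We have $(a+b)^2\le3(f_x^2+f_y^2)+12\bar f^2$ and $\bar f^2\le f^\T\Delta f/m$. Each half-edge is paired at most once, and pairings take place at pool sizes $m\in\{\ell+2,\ell+4,\dots\}$. The sum of $1/(m(m-2))$ over these sizes is $1/(2\ell)$. Hence $f^\T Ef\le(3/\ell+6/\ell)f^\T\Delta f$.

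(iii) For a new edge with $x\in X$ and $y\in Y$ we have $2|f_xf_y|\le sf_x^2+s^{-1}f_y^2$. Thus $z\Delta-\eta A_\cG\succeq P^\eta$. Now $P^-\succ0$, and if $\bd^\T f=0$ then $f^\T P^+f\ge-f^\T Ef$. The bound follows from \eqref{e:lambda} and (ii).

Call the number of edges that must be deleted to make $\cG$ simple its defect. Suppose that the defect is positive. Since $H$ is simple, some new edge $xy$ is a loop or is parallel to another edge. At most $4d_{\max}^4<\ell$ half-edges lie within distance $3$ of $x$ in $\cG$, so there is a new edge $x'y'$ with $x'\in X$ at distance at least $4$ from $x$. Replace $xy,x'y'$ by $xy',x'y$. These two edges are not loops and repeat no existing edge. They are parallel to each other only if both removed edges were loops. In every case the defect decreases, so repeating this step gives a simple graph.
\end{proof}

Suppose that $Q^\pm\succ0$, and let $G^\eta=(Q^\eta)^{-1}$. For $x,y\in X$ define
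\[
\Gamma^\eta_{xy}=(v_x^\eta)^\T G^\eta v_y^\eta,\qquad g_x^\eta=\Gamma^\eta_{xx},\qquad g_x=\frac{g_x^++g_x^-}2,\qquad \bar g=\frac1m\sum_{x\in X}g_x .
\]
We will follow the two quantities
\begin{equation}\label{e:potential}
\Phi=\bar g+K(z-z_0),\qquad
S=-\frac{\partial\bar g}{\partial z}=\frac1{2m}\sum_\eta\sum_{x\in X}(v_x^\eta)^\T G^\eta\Delta G^\eta v_x^\eta .
\end{equation}
By the spectral theorem, $S$ decreases to $0$ as $z$ increases.

\begin{definition}
A state is \textbf{good} if $H$ has no cycle of length at most $k$, $Q^\pm\succ0$, $S\le K$ and $\Phi\le(1-\eps/2)\gamma$.
\end{definition}

In a good state,
\begin{equation}\label{e:z}
z\le z_0+\gamma/K\le z_0+\eps s/2\le5s .
\end{equation}
Since $\sum_yv_y^\eta(v_y^\eta)^\T\preceq\Delta$, we also have
\begin{equation}\label{e:frob}
\|\Gamma^+\|_F^2+\|\Gamma^-\|_F^2\le2mS\le2Km .
\end{equation}
Finally, $\|\Delta^{-1/2}\bar e\|\le m^{-1/2}$ and $m\ge d_{\min}$ give $\|\Delta^{-1/2}v_x^\eta\|^2\le4/d_{\min}$. By Cauchy--Schwarz, $g_x^\eta\le\|\Delta^{-1/2}v_x^\eta\|\,\|\Delta^{1/2}G^\eta v_x^\eta\|$, and so
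\begin{equation}\label{e:diag}
\sum_\eta\sum_{x\in X}(g_x^\eta)^2\le\frac{8Km}{d_{\min}} .
\end{equation}

\subsection{Bounds}

The first bound describes the effect of one edge on an inverse. It requires only upper bounds for the relevant entries, and this allows one weight to serve both signs.

\begin{lemma}[Bound for one edge]\label{l:edge}
Let $Q\succ0$ and $G=Q^{-1}$. Let $V$ be an $n\times2$ matrix with $V^\T GV\preceq\Lambda=\diag(a_1,a_2)$, where $a_1,a_2>0$. Put $h_i=(1-s^2)a_i-s$ and assume that $h_1h_2<1$. Let $B$ be as in Lemma \ref{l:forms}. Then $Q'=Q+VBV^\T$ is positive definite, and
\[
(Q')^{-1}\preceq G+\frac{1-s^2}{1-h_1h_2}\,GV\begin{pmatrix}h_2&\eta\\\eta&h_1\end{pmatrix}V^\T G .
\]
\end{lemma}

\begin{proof}
The matrix $\Lambda^{-1}+B$ has a positive diagonal, and
\begin{equation}\label{e:det}
\det(\Lambda^{-1}+B)=\frac{1-h_1h_2}{(1-s^2)a_1a_2}>0 .
\end{equation}
So it is positive definite. The assumption $V^\T GV\preceq\Lambda$ is equivalent to $Q\succeq V\Lambda^{-1}V^\T$. Hence $f^\T Q'f>0$ when $V^\T f\ne0$, while $f^\T Q'f=f^\T Qf$ when $V^\T f=0$. Thus $Q'\succ0$.

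For $\xi\in\bR^n$ we have $\xi^\T(Q')^{-1}\xi=\max_f(2\xi^\T f-f^\T Q'f)$. Substitute $f=G\xi+u$, and put $q=V^\T G\xi$ and $y=V^\T u$. Since $u^\T Qu\ge y^\T\Lambda^{-1}y$,
\[
\xi^\T(Q')^{-1}\xi\le\xi^\T G\xi-\min_{y\in\bR^2}\bigl[y^\T\Lambda^{-1}y+(q+y)^\T B(q+y)\bigr]
=\xi^\T G\xi-q^\T(\Lambda+B^{-1})^{-1}q .
\]
The lemma follows by inverting
\[
\Lambda+B^{-1}=\frac1{1-s^2}\begin{pmatrix}h_1&-\eta\\-\eta&h_2\end{pmatrix}.\qedhere
\]
\end{proof}

The second bound says that the two inverses have nearly the same diagonal.

\begin{lemma}[Bound between the two signs]\label{l:close}
In a good state, $\sum_{x\in X}|g_x^+-g_x^-|\le\delta sm$.
\end{lemma}

\begin{proof}
For a matrix $U$ write $\tilde U=s^{-1}\Delta^{-1/2}U\Delta^{-1/2}$. Put $u_x^\eta=\Delta^{-1/2}v_x^\eta$ and $u_x=u_x^-$. We have $g_x^-\ge1/(e_x^\T Q^-e_x)\ge1/(zd_x)$. Therefore
\[
\sum_{x\in X}\|u_x\|^2=\sum_{x\in X}\frac1{d_x}\le2zm\bar g\le10\eps^{-1}s^2m .
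\]
Also $\sum_xu_xu_x^\T\preceq I$. So every symmetric matrix $U$ satisfies
\begin{equation}\label{e:test}
\sum_{x\in X}|u_x^\T Uu_x|\le\min\bigl\{10\eps^{-1}s^2m\|U\|,\ \|U\|_1\bigr\}.
\end{equation}
We pass from $sg_x^\eta=(u_x^\eta)^\T(\tilde Q^\eta)^{-1}u_x^\eta$ to $u_x^\T p(\tilde P^\eta)u_x$ in four steps. In each step we bound the sum of the absolute errors over $x$ and $\eta$.

First, replace the inverse by $F(\tilde Q^\eta)$. For $t>0$ we have $0\le1/t-F(t)\le\tau/(2t^2)$. The error is therefore at most $\tau s^2mS\le\delta s^2m/3$.

Second, replace $u_x^+$ by $u_x$. These vectors differ by at most $m^{-1/2}$ and $F$ is bounded, so the error is at most $C\sqrt m$.

Third, replace $\tilde Q^+$ by $\tilde P^+$. They differ by $\tilde E$ and a matrix of rank at most two. Since $F(t)=\operatorname{Re}(t-\mathrm i\tau)^{-1}$, the resolvent identity shows that $F(\tilde Q^+)-F(\tilde P^+)$ is the sum of a matrix of norm at most $\tau^{-2}\|\tilde E\|\le C/(s\ell)$ and a matrix of trace norm at most $4/\tau$. By \eqref{e:test}, the error is at most $Cm/\ell$.

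Fourth, replace $F$ by $p$. Let $\Pi$ be the orthogonal projection onto the line spanned by $\Delta^{-1/2}\bd$. From $Q^\pm\succ0$, $\|\tilde E\|\le1$ and $P^++P^-\preceq2z\Delta$ we get
\[
-I-\frac2s\Pi\preceq\tilde P^+\preceq10I,\qquad 0\preceq\tilde P^-\preceq11I+\frac2s\Pi .
\]
Each $\tilde P^\eta$ thus has at most one eigenvalue outside $[-1,11]$, and its modulus is at most $13/s$. So $F(\tilde P^\eta)-p(\tilde P^\eta)$ is the sum of a matrix of norm at most $\eps\delta/60$ and a matrix of trace norm at most $Cs^{-k}$. By \eqref{e:test}, the error is at most $\delta s^2m/3+Cs^{-k}$.

The matrices $\tilde P^\pm$ have the same diagonal and opposite off-diagonal entries, which are supported on the edges of $H$. The graph $H$ has no closed walk of odd length at most $k$, because such a walk contains an odd cycle. Hence $p(\tilde P^+)$ and $p(\tilde P^-)$ have the same diagonal. Altogether,
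\[
s\sum_{x\in X}|g_x^+-g_x^-|\le\frac23\delta s^2m+C\left(\sqrt m+\frac m\ell+s^{-k}\right).
\]
By \eqref{e:sizes} and $m\ge\ell$, the last term is at most $\delta s^2m/3$.
\end{proof}

\subsection{Adding an Edge}

Fix a good state with $m>\ell$. Define
\[
\hat g_x=(1+\delta)\max\{g_x^+,g_x^-\}+\sigma,
\]
where the number $\sigma$ is chosen so that the average of $\hat g_x$ over $X$ is $\gamma$. By Lemma \ref{l:close}, the average of $\max\{g_x^+,g_x^-\}$ lies between $\bar g$ and $(1-4\delta)\gamma+\delta s/2$. It follows that
\begin{equation}\label{e:sigma}
\delta s\le\sigma\le\gamma-(1+\delta)\bar g .
\end{equation}
Put
\[
h_x=(1-s^2)\hat g_x-s=(1-s^2)(\hat g_x-\gamma),\qquad w_{xy}=1-h_xh_y .
\]
Then $\sum_xh_x=0$ and $-s<h_x\le\hat g_x$. Together with \eqref{e:diag}, this gives
\begin{equation}\label{e:w}
\sum_{y\in X}w_{xy}=m,\qquad w_{xy}\le1+s\hat g_x+s\hat g_y,\qquad
\sum_{x\in X}h_x^2\le\frac{Cm}{d_{\min}},\qquad\sum_{x\in X}\hat g_x^2\le Cm .
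\end{equation}
For the third bound, note that the variance of $\hat g_x$ over $X$ does not depend on $\sigma$.

\begin{definition}
An ordered pair $(x,y)\in X^2$ is \textbf{rejected} if $w_{xy}\le0$. A pair that is not rejected is \textbf{blocked} if the vertices of $x$ and $y$ are at distance at most $k$ in $H$, or if
\begin{equation}\label{e:block}
(\Gamma^\eta_{xy})^2>(\hat g_x-g_x^\eta)(\hat g_y-g_y^\eta)\quad\text{for some }\eta .
\end{equation}
All other pairs are \textbf{admissible}.
\end{definition}

These three relations are symmetric, and no pair $(x,x)$ is admissible. For an admissible pair and both signs, the matrix $V$ of Lemma \ref{l:forms} satisfies $V^\T G^\eta V\preceq\diag(\hat g_x,\hat g_y)$. By Lemma \ref{l:edge}, pairing $x$ with $y$ keeps $Q^\pm$ positive definite. It also keeps $H$ simple and free of cycles of length at most $k$.

\begin{lemma}\label{l:step}
The total weight $Z$ of the admissible pairs satisfies
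\begin{equation}\label{e:Z}
Z\ge m^2\left(1-\frac C{s\sqrt m}\right)\ge\frac{m^2}2 .
\end{equation}
Choose an admissible pair with probability $w_{xy}/Z$ and pair it, keeping $z$ fixed. Then the new value $\bar g'$ of $\bar g$ satisfies $\E\bar g'\le\bar g+C/(sm^{3/2})$.
\end{lemma}

\begin{proof}
We first count the blocked pairs containing a given $x$. At most $(k+1)d_{\max}^{k+1}$ half-edges are within distance $k$ of $x$. If \eqref{e:block} holds, then $(\Gamma^\eta_{xy})^2>\delta^2sg_x^\eta$ by \eqref{e:sigma}. On the other hand, $\Gamma^\eta\succeq0$ and \eqref{e:frob} give
\[
\sum_y(\Gamma^\eta_{xy})^2\le\|\Gamma^\eta\|\,g_x^\eta\le\sqrt{2Km}\,g_x^\eta .
\]
So for each $x$ there are at most $N=C\sqrt m/s$ blocked pairs $(x,y)$. By \eqref{e:w} and $g_x\le\hat g_x$,
\begin{equation}\label{e:blocked}
\sum_{\text{blocked}}w_{xy}(1+g_x+g_y)\le3\sum_{\text{blocked}}(1+\hat g_x^2+\hat g_y^2)\le CNm .
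\end{equation}
The weights of all pairs sum to $m^2$ and rejected pairs have nonpositive weight. This proves \eqref{e:Z}.

Now pair an admissible $(x,y)$. Recentering the vectors $v_u^+$ at the mean of the new pool can only decrease the sum of $v_u^+(v_u^+)^\T$ over that pool. Hence Lemma \ref{l:edge} gives
\begin{equation}\label{e:change}
(m-2)\,w_{xy}\,(\bar g'-\bar g)\le I_{xy}+(1-s^2)J_{xy},
\end{equation}
where
\begin{align*}
I_{xy}&=w_{xy}(2\bar g-g_x-g_y),\\
J_{xy}&=\frac12\sum_\eta\sum_{u\in X\setminus\{x,y\}}\Bigl(h_y(\Gamma^\eta_{ux})^2+h_x(\Gamma^\eta_{uy})^2+2\eta\,\Gamma^\eta_{ux}\Gamma^\eta_{uy}\Bigr).
\end{align*}
These two expressions make sense for every pair. We sum them over all pairs, and then remove the rejected and the blocked ones.

\emph{All pairs.} By the first identity in \eqref{e:w}, $\sum_{x,y}I_{xy}=0$. For $J$, fix $\eta$ and $u$ and write $q_x=\Gamma^\eta_{ux}$. The sum of the corresponding terms over distinct $x,y\in X\setminus\{u\}$ is
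\[
-2\sum_{x\ne u}(h_u+h_x)q_x^2+2\eta\Bigl[\Bigl(\sum_{x\ne u}q_x\Bigr)^2-\sum_{x\ne u}q_x^2\Bigr].
\]
The first part is at most $4\sum_xq_x^2$. The second part is at most $2\sum_xq_x^2$. This is clear for $\eta=-$, and for $\eta=+$ it holds because $\sum_xv_x^+=0$ gives $\sum_{x\ne u}q_x=-q_u$. By \eqref{e:frob}, $\sum_{x\ne y}J_{xy}\le6Km$.

\emph{Rejected pairs.} Here $h_xh_y\ge1$. Since $h_x,h_y>-1$, both are positive. So every term of $J_{xy}$ is a positive semidefinite quadratic form in $(\Gamma^\eta_{ux},\Gamma^\eta_{uy})$, and $J_{xy}\ge0$. Moreover $h_x+h_y\ge2$, which implies $\hat g_x+\hat g_y\ge4\gamma$. Using $\hat g_x\le2(1+\delta)g_x+\sigma$ and \eqref{e:sigma}, we get
\[
2(1+\delta)(g_x+g_y)\ge4\gamma-2\sigma\ge4(\gamma-\sigma)\ge4(1+\delta)\bar g .
\]
Thus both factors of $I_{xy}$ are nonpositive, and $I_{xy}\ge0$.

\emph{Blocked pairs.} By \eqref{e:blocked}, the sum of $I_{xy}$ over these pairs is at least $-CNm$. Each term of $J_{xy}$ is at least $-2((\Gamma^\eta_{ux})^2+(\Gamma^\eta_{uy})^2)$. By \eqref{e:frob}, the sum of $J_{xy}$ over blocked pairs with $x\ne y$ is at least $-4KNm$.

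Consequently, the sums of $I_{xy}$ and of $J_{xy}$ over admissible pairs are both at most $CNm$. By \eqref{e:change} and \eqref{e:Z},
\[
\E\bar g'-\bar g\le\frac{CNm}{(m-2)Z}\le\frac C{sm^{3/2}} .\qedhere
\]
\end{proof}

\subsection{Conclusion of Part (a)}\label{s:process}

Start from $(H_0,X_0,Y)$ with $z=z_0$ and $E=0$. Since $H_0$ is bipartite, $P^+$ is conjugate to $P^-=P$ by a diagonal matrix of signs. So $P^+$ also satisfies \eqref{e:hyp}. Write $m\bar e=\bd-q$, where $0\le q_i\le d_i$ and $\sum_iq_i=D-m$. As $m\ge3D/4$,
\[
m(\bar e^\T f)^2\le\frac{\frac32(\bd^\T f)^2+3(q^\T f)^2}{m}\le\frac2D(\bd^\T f)^2+\frac{4(D-m)}Df^\T\Delta f .
\]
It follows from \eqref{e:Q} and \eqref{e:hyp} that $Q^\pm\succeq\eps s\Delta$. The matrix $\Delta^{1/2}(G^+-(P^+)^{-1})\Delta^{1/2}$ has rank at most two and norm at most $1/(\eps s)$. Using $\sum_xv_x^+(v_x^+)^\T\preceq R_X\preceq\Delta$, we conclude that initially
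\[
\Phi=\bar g\le(1-2\eps)\gamma+\frac1{\eps sm}\le(1-\eps)\gamma .
\]

We now repeat the following round.
\begin{enumerate}
\item While $S>K$, increase $z$ by $D^{-2}$.
\item If $\Phi>(1-\eps/2)\gamma$, stop with failure. Otherwise the state is good. If $m=\ell$, stop with success.
\item Pair a random admissible pair as in Lemma \ref{l:step}.
\end{enumerate}
We have $\partial\Phi/\partial z=K-S$, and $S$ is decreasing in $z$. So only the last increase in step (1) can raise $\Phi$, and it does so by at most $KD^{-2}$. By Lemma \ref{l:step}, the expected total increase of $\Phi$ until the process stops is at most
\[
\frac KD+\sum_{m>\ell}\frac C{sm^{3/2}}\le\frac C{s\sqrt\ell}\le\frac{\eps\gamma}4,
\]
where we used \eqref{e:sizes}. Since $\Phi\ge0$, Markov's inequality bounds the probability of failure by $(1-3\eps/4)/(1-\eps/2)\le1-\eps/4$.

On success, Lemma \ref{l:forms}(iii) and \eqref{e:z} show that every matching of $X$ with $Y$ gives
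\[
\lambda(\cG)\le z_0+\eps s/2+9/\ell\le z_0+\eps s,
\]
and that one of these graphs is simple. This proves part (a).

\begin{remark}\label{r:greedy}
In step (3) we may instead take an admissible pair that minimizes $\bar g'$. The bound on the total increase of $\Phi$ then holds deterministically, so this version of the process never fails.
\end{remark}

\subsection{Conclusion of Part (b)}

Let $\nu$ be the law of the sequence of ordered pairs produced by the random process, continued with uniform pairs after a failure until $m=\ell$. Let $\nu_0$ be the corresponding law when all pairs are uniform. By Jensen's inequality, the relative entropy of one biased step with respect to a uniform step is at most
\[
\log\Bigl(\frac{m^2}{Z^2}\sum_{\text{admissible}}w_{xy}^2\Bigr).
\]
From \eqref{e:w} we get two bounds for the last sum:
\[
\sum_{x,y}w_{xy}^2=m^2+\Bigl(\sum_xh_x^2\Bigr)^2\le m^2\Bigl(1+\frac C{d_{\min}^2}\Bigr),\qquad
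\sum_{x,y}(1+s\hat g_x+s\hat g_y)^2\le m^2(1+Cs^2).
\]
The second one uses that the average of $\hat g_x$ is $\gamma\le s/\eps$. Put $\chi=\min\{s^2,d_{\min}^{-2}\}\ge n^{-2\kappa}$. By \eqref{e:Z} and the chain rule for relative entropy,
\[
\operatorname{KL}(\nu\,\|\,\nu_0)\le CD\chi+C\sqrt D/s\le CD\chi .
\]
Let $\mathcal A$ be the event in part (b). We proved above that $\nu(\mathcal A)\ge\eps/4$. The entropy inequality
\[
\nu(\mathcal A)\log\frac1{\nu_0(\mathcal A)}\le\operatorname{KL}(\nu\,\|\,\nu_0)+\log2
\]
now gives $\nu_0(\mathcal A)\ge\exp(-CD\chi)$. This completes the proof of Proposition \ref{p:complete}. \qed

\section{Proof of Theorems \ref{t:main}, \ref{t:simple} and \ref{t:strict}}

For a real number $d>2$, the choice $s=(d-1)^{-1/2}$ and $\gamma=s/(1-s^2)$ gives
\begin{equation}\label{e:rho}
\rho(d)=\frac{2s}{1+s^2}\in[s,2s],\qquad \rho(d)-s=\frac1{\gamma d},\qquad \frac1s-s=\frac1\gamma .
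\end{equation}

\subsection{Proof of Theorem \ref{t:simple}}\label{s:simple}

We apply Proposition \ref{p:complete} with $\eps/8$ in place of $\eps$, and use the corresponding $\kappa$. Take $H_0$ without edges, and put
\[
s=(\bar d-1)^{-1/2},\qquad z_0=\rho(\bar d)+\eps s/2 .
\]
Then $n^{-\kappa}\le s\le1-\eps/8$ and $z_0\le4s$.

The vertices with $d_i\ge\bar d/(1+\eps/4)$ have total degree at least $\eps D/5$. For large $n$ there are more than $\ell$ of them. Reserve one half-edge at each of $\ell$ such vertices.

The matrix $P$ is diagonal. At a vertex without a reserved half-edge, \eqref{e:rho} gives
\[
\frac{P_{ii}}{d_i}=z_0-s\ge\max\left\{\frac{\eps s}2,\ \frac{1+\eps/2}{\gamma\bar d}\right\}.
\]
At a vertex with a reserved half-edge,
\[
\frac{P_{ii}}{d_i}=z_0-s-\frac1{\gamma d_i}\ge\frac{\eps s}2-\frac{\eps}{4\gamma\bar d}\ge\frac{\eps s}4 .
\]
Since $D-|X_0|=\ell$, the first condition in \eqref{e:hyp} holds for large $n$. So does the second, because
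\[
\frac1{|X_0|}\sum_{x\in X_0}e_x^\T P^{-1}e_x\le\frac1{D-\ell}\left(\frac{\gamma D}{1+\eps/2}+\frac{4\ell}{\eps s}\right)\le(1-\eps/4)\gamma .
\]
We obtain a simple graph with $\lambda(\cG)\le z_0+\eps s/8\le(1+\eps)\rho(\bar d)$.

For the algorithm, decrease $\eps$ to a rational number and use Remark \ref{r:greedy}. There are at most $D$ rounds, each inspecting at most $D^2$ pairs. By \eqref{e:z}, the parameter $z$ is increased at most $D^2$ times. The entries of the matrices \eqref{e:Q} lie in $\mathbb Q(\sqrt{\bar d-1})$ and have polynomial bit length, so all inversions and comparisons can be done exactly in polynomial time. The proof of Lemma \ref{l:forms}(iii) then needs at most $\ell$ exchanges. \qed

\subsection{Proof of Theorem \ref{t:main}}

First suppose that $\bd$ satisfies the assumptions of Theorem \ref{t:simple}, and use the position from Section \ref{s:simple}. In the configuration model, no two half-edges of $Y$ are paired together with probability at least $1-\binom\ell2/(D-1)\ge1/2$. Given this event, the pairs inside $X_0$ form a uniform partial matching that leaves $\ell$ half-edges, and these are matched with $Y$. By Proposition \ref{p:complete}(b), the bound \eqref{e:main} holds with probability at least
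\[
\tfrac12\exp\bigl(-CD\min\{s^2,d_{\min}^{-2}\}\bigr).
\]
As $s^2\le2/\bar d$, this gives \eqref{e:prob} with a larger $C$.

Now consider a general sequence. If $\bar d\le2+\eps$, the right side of \eqref{e:main} is at least $1$ and there is nothing to prove. Otherwise, let $L=\lceil\bar d\log n\rceil$, and split each vertex of degree above $2L$ into vertices with degrees in $[L,2L]$. The new sequence $\bd'$ has the same $D$ and $d_{\min}$. Its length $n'$ satisfies $n\le n'\le n(1+1/\log n)$. Hence, for large $n$,
\[
\bar d'\ge2+\eps/2,\qquad \rho(\bar d')\le(1+1/\log n)\rho(\bar d).
\]
Let $\kappa$ be half of the exponent that Theorem \ref{t:simple} provides for $\eps/2$. Then $d'_{\max}\le2L\le(n')^{2\kappa}$, so the first paragraph applies to $\bd'$ with $\eps/2$. Identifying the pieces of each vertex turns the configuration model for $\bd'$ into the one for $\bd$, and does not increase $\lambda$. This proves \eqref{e:prob}, and in particular the existence statement. \qed

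\subsection{Proof of Theorem \ref{t:strict}}

We first assume that $d_{\max}\le\log n$. Put $s=(\bar\mu-1)^{-1/2}$ and $\rho=\rho(\bar\mu)$. Choose atoms $a<\bar\mu<b$ of $\mu$, and a small constant $0<\theta<\min\{\mu(a),\mu(b)\}$. Let $H_0$ consist of $\lfloor\theta n\rfloor$ disjoint edges, each joining a vertex of degree $a$ to a vertex of degree $b$. Reserve one half-edge at each of $\ell$ further vertices of degree $b$.

Consider first $z_0=\rho$. For a positive integer $j$ put
\[
c_j=j(\rho-s)=\frac j{\gamma\bar\mu},\qquad h_j=\frac{1-s^2}{c_j}-s=s\Bigl(\frac{\bar\mu}j-1\Bigr).
\]
The matrix $P$ is block diagonal. The blocks of an isolated vertex of degree $j$ without a reserved half-edge, of a vertex with a reserved half-edge, and of an edge are respectively
\[
c_j,\qquad c_b-\frac1\gamma,\qquad\begin{pmatrix}c_a+s&1\\1&c_b+s\end{pmatrix}.
\]
The second is positive because $b>\bar\mu$. The third is positive definite by \eqref{e:det}, because $h_ah_b<0$. Hence $P\succeq2\alpha\Delta$ for some $\alpha\in(0,1)$ that does not depend on $n$ or $\theta$. We fix $\theta\le\alpha/8$.

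Next we compute
\[
\Sigma(z_0)=\sum_{x\in X_0}\bigl(e_x^\T P^{-1}e_x-\gamma\bigr)
\]
at $z_0=\rho$. A block of the first kind contributes $jh_j/(1-s^2)=\gamma(\bar\mu-j)$. If all vertices were of this kind, the total would be $\gamma n(\bar\mu-\bar d)=o(n)$. The reserved half-edges change this by $O(\ell)$.

For an edge, let $w=1-h_ah_b$. Inverting its block shows that the edge changes $(1-s^2)(P^{-1})_{ii}$ by $h_b(h_a+s)^2/w$ at the endpoint of degree $a$, and symmetrically at the other endpoint. It also removes one half-edge from the pool at each endpoint. Since $(j-1)(h_j+s)=1/s-h_j$, the edge changes $(1-s^2)\Sigma(\rho)$ by
\[
\frac{h_b(h_a+s)(1/s-h_a)+h_a(h_b+s)(1/s-h_b)}w-h_a-h_b=\frac{2(1-s^2)h_ah_b}{sw}.
\]
Therefore
\begin{equation}\label{e:gain}
\Sigma(\rho)=-\beta\theta n+o(n),\qquad\text{where }\ \beta=-\frac{2h_ah_b}{s(1-h_ah_b)}>0 .
\end{equation}

For $z_0\in[\rho-\alpha,\rho]$ we have $P\succeq\alpha\Delta$, and so $|\Sigma'(z_0)|=\Tr(R_{X_0}P^{-1}\Delta P^{-1})\le n/\alpha^2$. Take $z_0=\rho-t$ with $t=\min\{\alpha,\alpha^2\beta\theta/2\}$. Then
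\[
\Sigma(z_0)\le-\frac{\beta\theta n}2+o(n),\qquad \frac{4(D-|X_0|)}D\le4\theta+o(1)\le\frac\alpha2+o(1).
\]
Since $|X_0|=O(n)$, all assumptions of Proposition \ref{p:complete} hold for large $n$ with some $\eps\le t/2$ that depends only on $\mu$. We obtain a simple graph with $\lambda(\cG)\le\rho-c$, where $c=t/2$.

It remains to remove the bound on $d_{\max}$. Convergence of the laws and of their means implies uniform integrability. So $d_{\max}=o(n)$, and $\sum_{i:d_i>L}d_i=o(n)$ whenever $L\to\infty$. Choose integers $L\to\infty$ with $L\le\log n$ and $Ld_{\max}=o(n)$. Let $U$ consist of all vertices of degree above $L$ together with, if necessary, further vertices, so that its total degree $v$ satisfies $Ld_{\max}\le v=o(n)$. Replace $U$ by $v$ new vertices of degree one.

The new sequence has the same limit law and limit mean, and its degrees are at most $L$. So it has a simple realization $\cG'$ with $\lambda(\cG')\le\rho-c<1$. In particular $\cG'$ is connected, and no two new leaves are adjacent. Let $r_u\le L$ be the number of new leaves attached to the vertex $u\notin U$, so that $\sum_ur_u=v$.

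By the Gale--Ryser theorem \cite{Ry}, a simple bipartite graph with degrees $(d_i)_{i\in U}$ and $(r_u)_{u\notin U}$ exists provided that, for every $j$, the sum of the $j$ largest $d_i$ with $i\in U$ is at most $\sum_u\min\{r_u,j\}$. For $j\ge L$ the latter sum equals $v$. For $j<L$ it is at least $jv/L\ge jd_{\max}$. So this bipartite graph exists. It tells us how to identify the new leaves into the vertices of $U$ without creating a multiple edge. The result is a simple graph $\cG$ with the required degrees and $\lambda(\cG)\le\lambda(\cG')$. \qed

\section{A Numerical Example}

The conditions \eqref{e:hyp} can be checked by hand in simple cases. Let half of the vertices have degree $3$ and half have degree $7$. Then $\bar d=5$, $s=1/2$, $\gamma=2/3$ and $\rho(\bar d)=0.8$. By \cite{DM}, the configuration model has $\lambda_2\ge2\sqrt2/3-o(1)$ with high probability, and $2\sqrt2/3\approx0.943$.

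Use the position from the proof of Theorem \ref{t:strict} with $a=3$, $b=7$ and $\theta=1/20$. The gain per edge in \eqref{e:gain} is $\beta=2/11$. The blocks of $P$ are
\[
3z_0-\tfrac32,\qquad 7z_0-\tfrac72,\qquad 7z_0-5,\qquad\begin{pmatrix}3z_0-1&1\\1&7z_0-3\end{pmatrix},
\]
and they are all positive semidefinite at $z_0=5/7$. For $z_0=0.7993$ we therefore have $P\succeq0.085\Delta$, while $4(D-|X_0|)/D\to0.08$. The average in \eqref{e:hyp} converges to
\[
\frac1{4.9}\left(\frac{0.9}{z_0-1/2}+\frac{0.05\,(32z_0-12)}{21z_0^2-16z_0+2}\right)=0.6664\ldots<\gamma .
\]
By Proposition \ref{p:complete} with a small $\eps$, for every large even $n$ there is a simple graph with these degrees whose nontrivial eigenvalues all lie in $[-0.7994,\,0.7994]$.

\begin{thebibliography}{99}

\bibitem{Al} N. Alon. Explicit expanders of every degree and size. \emph{Combinatorica} 41 (2021).

\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41 (2012).

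\bibitem{BHY} R. Bauerschmidt, J. Huang, and H.-T. Yau. Local Kesten--McKay law for random regular graphs. \emph{Comm. Math. Phys.} 369 (2019).

\bibitem{BC} C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.} 190 (2019).

\bibitem{CLV} F. Chung, L. Lu, and V. Vu. The spectra of random graphs with given expected degrees. \emph{Internet Math.} 1 (2004).

\bibitem{CM} Cohen and Maor. In \emph{Proceedings of RANDOM 2026}, Theorem 1. The statement is taken from \cite[Theorem 1.3]{DM}.

\bibitem{DM} A. Dogon and G. Maor. Strong convergence for zig-zag products and typical spectra of irregular graphs. arXiv:2611.09732, 2026.

\bibitem{Fr} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195 (2008).

\bibitem{HMY} J. Huang, T. McKenzie, and H.-T. Yau. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263, 2024.

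\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.} 47 (2018).

\bibitem{MOP} S. Mohanty, R. O'Donnell, and P. Paredes. Explicit near-Ramanujan graphs of every degree. arXiv:1909.06988, 2019.

\bibitem{Ni} A. Nilli. On the second eigenvalue of a graph. \emph{Discrete Math.} 91 (1991).

\bibitem{OW} R. O'Donnell and X. Wu. Explicit near-fully X-Ramanujan graphs. arXiv:2009.02595, 2020.

\bibitem{OAI} OpenAI. Deterministic nonbipartite Ramanujan graphs in every fixed degree. Preprint, github.com/openai/math, 2026.

\bibitem{Ry} H. J. Ryser. Combinatorial properties of matrices of zeros and ones. \emph{Canad. J. Math.} 9 (1957).

\bibitem{WLZ} R. Wang, L. C. Lau, and H. Zhou. Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111, 2026.

\bibitem{WLH} S. Wang, K. Li, and J. Huang. The spectral distribution of random graphs with given degree sequences. arXiv:2412.02087, 2024.

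\end{thebibliography}

\end{document}
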